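\documentclass[onecolumn, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Why Do Dense Codes Converge Quickly to the\\ Capacity of Line Networks? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heidarzadeh and Banihashemi bounded the time that a binary random linear network code (dense code) needs to carry $k$ message vectors across $L$ links in tandem, each of which independently delivers a packet with probability $p$ per slot. We derive their bound from a single linear inequality for an exponential moment of the ranks of the nodes. The proof is elementary and takes about a page. It also gives a stronger bound: if $L\log(k/\epsilon)=o(k)$, then with probability at least $1-\epsilon$ the sink decodes within $\frac1p\big(k+O(\sqrt{kL\log(k/\epsilon)})\big)$ slots. The argument extends to the average coding delay, to non-identical links and to Poisson schedules.
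\end{abstract}

\section{Introduction}
Dense codes attain the min-cut capacity of a line of erasure links as the message size $k$ grows; see Lun \emph{et al.}~\cite{LMKE}. The rate of convergence is measured by the \emph{coding delay}, which is the time at which the sink can first decode. Its mean over the traffic, with the code held fixed, is the \emph{average coding delay}.

Pakzad \emph{et al.}~\cite{PFS} bounded the average delay for two identical links. Dikaliotis \emph{et al.}~\cite{DDHE} bounded the mean and the fluctuations of the delay for any number of links. They assumed that one link is strictly worse than the others, and they neglected the accidental linear dependencies that occur over a finite field.

Heidarzadeh and Banihashemi~\cite{HB,HB2} removed both assumptions. Their main theorem~\cite[Sec.~IV-A]{HB} concerns binary dense codes over $L$ identical links with success parameter $p$. It states that, except with probability $\epsilon$, the coding delay is at most
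\begin{equation}\label{eq:HB}
\frac1p\left(k+(1+o(1))\left(\frac{kL}{w}+\sqrt{kw\log\frac{wL}{\epsilon}}+w\log\frac{wL}{\epsilon}\right)\right),
\qquad w\sim\left(\frac{kL^2}{\log(kL/p\epsilon)}\right)^{1/3},
\end{equation}
as $k\to\infty$. Their proof requires $kL/w=o(k)$, that is,
\begin{equation}\label{eq:regime}
L\log(kL/p\epsilon)=o(k),
\end{equation}
which is automatic for fixed $L$, $p$ and $\epsilon$. It cuts time into $w$ intervals, applies a Chernoff bound in each, estimates the ranks of random block-triangular transfer matrices, and counts ``dense'' packets by induction over links and intervals.

Our proof needs none of these steps. Let $x_i$ be the number of dimensions that node $i$ still lacks. We show that, for every $1<a\le2$, the means $\E[a^{x_i}]$ satisfy a linear recursive inequality. A weighted sum of these inequalities and Markov's inequality then give the theorem.

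The case $a=2$ is known in other forms. The quantity $2^{x_i}-1$ counts the nonzero vectors orthogonal to everything that node $i$ has received, and bounding its mean is Haeupler's projection analysis~\cite{H}. The same calculation gives the first-moment equation for the $q$-TASEP particle system, a case of the duality of Borodin, Corwin and Sasamoto~\cite[Thm.~2.2]{BCS}. Exponential potentials are also standard in drift analysis~\cite{Hajek}. Over lossy links, however, the mean with base $2$ misses the capacity by a constant factor. What we add is that the recursion remains valid, as an inequality, for bases arbitrarily close to $1$, and that this removes the constant factor.

Our contributions are as follows.
\begin{itemize}
\item We prove~\eqref{eq:HB} throughout the range~\eqref{eq:regime}, without its square-root term, as a consequence of a non-asymptotic bound. The whole proof consists of Lemmas~\ref{lem:step} and~\ref{lem:tail} and the substitution in Theorem~\ref{thm:main}.
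\item We recover the other bounds of~\cite{HB} for Bernoulli losses and for Poisson schedules. These hold in the range~\eqref{eq:regime}; for the logarithmic bound on the average overhead with a unique worst link, we keep the two smallest link parameters fixed.
\item For regular lossless traffic, we give a bound with a term logarithmic in $k$. The separate lossless bound printed in~\cite{HB} has no such term, and we note that it cannot hold as stated for $L\ge2$.
\end{itemize}

\section{Network Model and Problem Setup}
The nodes are $v_0,\dots,v_L$, and link $i$ goes from $v_{i-1}$ to $v_i$. The source $v_0$ holds $k\ge1$ message vectors over $\mathbb F_2$. Under the \emph{regular} schedule, one packet is sent over each link in each slot $t=1,2,\dots$. A packet sent over link $i$ arrives with probability $p_i\in(0,1]$, independently of all other packets. Poisson schedules are treated in Section~\ref{sec:poisson}.

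In a dense code, every packet is a linear combination of the vectors that its sender holds, with fresh independent fair bits as coefficients. The \emph{code} is the array of these bits, and it is independent of the traffic. Our proofs apply whether or not a node may use a packet in the slot in which it arrives. Each packet carries its \emph{global encoding vector} in $\mathbb F_2^k$, which expresses it in terms of the message vectors.

The coding delay $T$ is the first time at which the global encoding vectors received by the sink $v_L$ span $\mathbb F_2^k$. The average coding delay is $\overline T=\E[T\mid\text{code}]$. As in~\cite{HB}, for $0<\epsilon<1$ the \emph{$\epsilon$-constrained coding delay} is the least integer $N$ with $\Pr\{T>N\}\le\epsilon$. The \emph{$\epsilon$-constrained average coding delay} is defined in the same way from $\overline T$. We write $\log$ for $\log_2$ and $\ln$ for the natural logarithm.

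\section{Regular Lossless Traffic}\label{sec:lossless}
We first describe the effect of one successful transmission. This step is the same with and without losses.

Let $V_i(t)$ be the span of the global encoding vectors held by $v_i$ after slot $t$, with $V_0(t)=\mathbb F_2^k$. A node hears only from its predecessor, so
\[
V_0(t)\supseteq V_1(t)\supseteq\dots\supseteq V_L(t).
\]
Fix $0<\theta\le1/2$, and put
\[
a=\frac1{1-\theta}\in(1,2],\qquad x_i(t)=k-\dim V_i(t),\qquad Y_i(t)=a^{x_i(t)}-1,\qquad m_i(t)=\E[Y_i(t)].
\]
Then $0=Y_0(t)\le Y_1(t)\le\dots\le Y_L(t)<a^k$, and $Y_L(t)\ge a-1$ whenever $T>t$.

\begin{lemma}\label{lem:step}
Condition on the first $t$ slots and on the set of links that succeed in slot $t+1$. If link $i$ is in this set, then the expected value of $Y_i(t)-Y_i(t+1)$ is at least $\theta\,(Y_i(t)-Y_{i-1}(t))$.
\end{lemma}

\begin{IEEEproof}
Write $x_i$ for $x_i(t)$. The arriving global encoding vector is uniform on the sender's current span, which contains $V_{i-1}(t)$. It therefore lies in $V_i(t)$ with probability at most
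\[
\frac{|V_i(t)|}{|V_{i-1}(t)|}=2^{-(x_i-x_{i-1})}\le a^{-(x_i-x_{i-1})}.
\]
Otherwise $x_i$ falls by one, and $Y_i$ falls by $\theta a^{x_i}$. The expected fall is thus at least
$\theta a^{x_i}(1-a^{x_{i-1}-x_i})=\theta(a^{x_i}-a^{x_{i-1}})$.
\end{IEEEproof}

The rest of this section is not used later. Without losses, we take $a=2$, as in~\cite{H}. Lemma~\ref{lem:step} gives $m_i(t+1)\le(m_i(t)+m_{i-1}(t))/2$, so $m_i(t)\le2^{k-t}(t+1)^{i-1}$ by induction on $t$. Since $\Pr\{T>N\}\le m_L(N)$, the $\epsilon$-constrained coding delay is at most any positive integer $N$ with
\[
N\ge k+(L-1)\log(N+1)+\log(1/\epsilon).
\]

The theorem of~\cite[Sec.~III]{HB} states an overhead $N-k$ that does not depend on $k$. This is impossible for $L\ge2$. Indeed, let $D(t)=t-\dim V_2(t)$ count the slots in which $v_2$ learns nothing. In slot $t+1$ the span at $v_1$ has dimension at most $t+1$, so $D$ increases with conditional probability at least $2^{-D(t)-1}$, whatever the value of $k$. Hence $D(k)\to\infty$ in probability as $k\to\infty$, while $T-k=D(T)\ge D(k)$.

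\section{Regular Traffic with Bernoulli Losses}
\subsection{Identical Links}\label{sec:identical}
The case of interest here is $p_1=\dots=p_L=p$, but we use only that $p_i\ge p>0$ for all $i$.

\begin{lemma}\label{lem:tail}
Suppose that $p_i\ge p$ for all $i$. Let $0<\theta\le1/2$ and $s=\theta(1-\theta/2)$. For every integer $N\ge0$,
\begin{equation}\label{eq:tail}
\Pr\{T>N\}\le\left(\frac2\theta\right)^{L}\exp\left(-s\Big(pN-\frac{k}{1-\theta}\Big)\right).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Link $i$ succeeds with probability at least $p$, and $Y_i\ge Y_{i-1}$. Lemma~\ref{lem:step} therefore gives
\begin{equation}\label{eq:rec}
m_i(t+1)\le(1-p\theta)\,m_i(t)+p\theta\,m_{i-1}(t).
\end{equation}
Let $y=\theta/2$ and $\Phi(t)=\sum_{i=1}^Ly^im_i(t)$. Multiply~\eqref{eq:rec} by $y^i$ and sum over $i$. Since $m_0=0$,
\[
\Phi(t+1)\le(1-p\theta+p\theta y)\,\Phi(t)=(1-ps)\,\Phi(t).
\]
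Also $\Phi(0)\le a^ky/(1-y)\le a^k(a-1)$, because $y\le\theta$. By Markov's inequality,
\[
y^L(a-1)\Pr\{T>N\}\le\Phi(N)\le a^k(a-1)\,e^{-psN}.
\]
This gives~\eqref{eq:tail}, since $\ln a=\sum_{j\ge1}\theta^j/j\le\theta+\frac{\theta^2}{2(1-\theta)}=\frac{s}{1-\theta}$.
\end{IEEEproof}

Solving for $N$ yields the main theorem.

\begin{theorem}\label{thm:main}
Consider a dense code over $L$ links with regular traffic and Bernoulli losses, where $p_i\ge p$ for all $i$. For every $0<\epsilon<1$ and every real $w\ge2L$, the $\epsilon$-constrained coding delay is at most
\[
N_w=\left\lceil\frac1p\left(k+\frac{w}{w-L}\left(\frac{kL}{w}+w\ln\frac{2w}{L}+\frac wL\ln\frac1\epsilon\right)\right)\right\rceil.
\]
In particular, whenever $w/L\to\infty$, it is at most
\begin{equation}\label{eq:asym}
\frac1p\left(k+(1+o(1))\left(\frac{kL}{w}+w\log\frac{wL}{\epsilon}\right)\right).
\end{equation}
Hence the bound~\eqref{eq:HB} holds under~\eqref{eq:regime}, even without its square-root term.
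\end{theorem}

\begin{IEEEproof}
Take $\theta=L/w$. The right-hand side of~\eqref{eq:tail} is at most $\epsilon$ as soon as
\[
pN\ge k+\frac{k\theta}{1-\theta}+\frac{L\ln(2/\theta)+\ln(1/\epsilon)}{s}.
\]
Since $s\ge\theta(1-\theta)$, this holds for $N=N_w$. The two logarithmic terms in $N_w$ add up to at most $w\log(wL/\epsilon)+w$, and rounding adds at most $1$ to $pN_w$. As $w+1=o(w\log(wL/\epsilon))$ when $w/L\to\infty$, we obtain~\eqref{eq:asym}. For the value of $w$ in~\eqref{eq:HB}, the condition $w/L\to\infty$ is exactly~\eqref{eq:regime}.
\end{IEEEproof}

The same tail bound controls the average coding delay.

\begin{theorem}\label{thm:avg}
Under the assumptions of Theorem~\ref{thm:main}, the $\epsilon$-constrained average coding delay is at most $N_w+2+2w/(pL)$. It therefore also satisfies the bound~\eqref{eq:asym} whenever $w/L\to\infty$.
\end{theorem}

\begin{IEEEproof}
Keep $\theta=L/w$, and write $z^+=\max\{z,0\}$. By Jensen's inequality and~\eqref{eq:tail},
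\[
\E[(\overline T-N_w)^+]\le\E[(T-N_w)^+]\le\sum_{n\ge N_w}\Pr\{T>n\}\le\frac{\epsilon}{1-e^{-ps}}\le\epsilon\left(1+\frac1{ps}\right).
\]
Markov's inequality gives $\Pr\{\overline T>N_w+1+1/(ps)\}\le\epsilon$. Now use $1/s\le2w/L$ and round up.
\end{IEEEproof}

The choice $w\sim(kL/\log(kL/p\epsilon))^{1/2}$ also has $w/L\to\infty$ under~\eqref{eq:regime}. With it, Theorem~\ref{thm:avg} is the average-delay bound of~\cite[Sec.~IV-A]{HB}.

\subsection{Non-Identical Links}
Theorems~\ref{thm:main} and~\ref{thm:avg} apply with $p=\min_ip_i$. When this minimum is attained only once, \cite[Sec.~IV-B]{HB} states two further bounds.

The first is~\eqref{eq:HB} without the term $w\log(wL/\epsilon)$. For the $w$ in~\eqref{eq:HB}, condition~\eqref{eq:regime} gives $w\log(kL/p\epsilon)=o(k)$. So, for large $k$, we have $w\log(wL/\epsilon)\le k$, and hence $w\log(wL/\epsilon)\le\sqrt{kw\log(wL/\epsilon)}$. The first bound thus follows from~\eqref{eq:asym}, whether or not the worst link is unique.

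The second says that the average coding delay is at most $k/p+(1+o(1))f(k)L\log(kL/p\epsilon)$, where $f(k)\to\infty$ as slowly as we like. When the two smallest link parameters are fixed, this is implied by the next theorem. Its proof repeats that of Lemma~\ref{lem:tail}, with time measured by the successes of the worst link.

\begin{theorem}\label{thm:unique}
Consider a dense code over $L$ links with regular traffic and Bernoulli losses. Suppose that $p_b=p$ for one link $b$, and that $p_i\ge p'>p$ for all $i\ne b$. Then the $\epsilon$-constrained average coding delay is at most
\[
\frac kp+C\left(L\ln(2k)+\ln\frac1\epsilon\right),
\]
where $C$ depends only on $p$ and $p'$.
\end{theorem}

\begin{IEEEproof}
Fix $\theta\in(0,1/2]$, depending only on $p$ and $p'$, such that $pa<p'$. Let $S(t)$ count the successes on link $b$ up to time $t$, and put
\[
\beta=a^{k/(k+1)},\qquad Z_i(t)=\E\big[\beta^{S(t)}Y_i(t)\big],\qquad y=\frac\theta2\min\left\{p'-pa,\ \frac{p}{k+1}\right\}.
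\]
By Lemma~\ref{lem:step} and the independence of the links,
\begin{align*}
Z_i(t+1)&\le\big(1+p(\beta-1)\big)\big((1-p'\theta)Z_i(t)+p'\theta Z_{i-1}(t)\big)\qquad(i\ne b),\\
Z_b(t+1)&\le(1-p)Z_b(t)+p\beta\big((1-\theta)Z_b(t)+\theta Z_{b-1}(t)\big).
\end{align*}
In the first line, $\beta-1\le a\theta$, so the coefficient of $Z_i(t)$ is at most $1-\theta(p'-pa)$. In the second, $\beta(1-\theta)=(1-\theta)^{1/(k+1)}\le1-\theta/(k+1)$, so the coefficient of $Z_b(t)$ is at most $1-p\theta/(k+1)$. The other two coefficients are at most $\beta\theta\le1$. Hence, for all $i$,
\[
Z_i(t+1)\le(1-2y)Z_i(t)+Z_{i-1}(t).
\]
The sum $\sum_iy^iZ_i(t)$ is therefore multiplied by at most $1-y$ in each slot. Since $y\le\theta$, we conclude as in Lemma~\ref{lem:tail} that
\[
\E\big[\beta^{S(t)}\mathbf 1_{\{T>t\}}\big]\le a^ky^{-L}(1-y)^t.
\]
Summing the increments of $\beta^{S(t)}$ up to time $T$ gives
\begin{equation}\label{eq:incr}
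\E\big[\beta^{S(T)}\big]=1+p(\beta-1)\sum_{t\ge0}\E\big[\beta^{S(t)}\mathbf 1_{\{T>t\}}\big]\le2\beta^{k+1}y^{-L-1}.
\end{equation}
Given the code, the event $\{T>t\}$ is independent of the losses in slot $t+1$. Summing the increments of $S(t)$ thus gives Wald's identity,
\begin{equation}\label{eq:wald}
\E[S(T)\mid\text{code}]=p\sum_{t\ge0}\Pr\{T>t\mid\text{code}\}=p\overline T.
\end{equation}
By Jensen's inequality, $\E[\beta^{p\overline T}]\le\E[\beta^{S(T)}]$. By~\eqref{eq:incr} and Markov's inequality, with probability at least $1-\epsilon$,
\[
p\overline T\le k+1+\frac{(L+1)\ln(1/y)+\ln(2/\epsilon)}{\ln\beta}.
\]
Finally, $\ln\beta\ge\frac12\ln a$, and $1/y=O(k)$ with a constant depending only on $p$ and $p'$.
\end{IEEEproof}

\section{Poisson Traffic with or without Losses}\label{sec:poisson}
Now let the links transmit at the points of independent Poisson processes of rates $\lambda_i\in(0,1]$. The successes on link $i$ form a Poisson process of rate $\lambda_ip_i$, where $p_i=1$ in the lossless case. We check that Theorems~\ref{thm:main}--\ref{thm:unique} hold with $\lambda_ip_i$ in place of $p_i$.

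The spans $V_i(t)$ form a finite Markov chain in continuous time, and the calculation of Lemma~\ref{lem:step} applies at each arrival. So~\eqref{eq:rec} becomes $m_i'\le-p\theta(m_i-m_{i-1})$, and $\Phi'\le-ps\Phi$. This gives~\eqref{eq:tail}, which is all that the proofs of Theorems~\ref{thm:main} and~\ref{thm:avg} use.

In the proof of Theorem~\ref{thm:unique}, the two recursions become
\[
Z_i'\le\big(p(\beta-1)-p'\theta\big)Z_i+p'\theta Z_{i-1}\quad(i\ne b),\qquad
Z_b'\le p\big(\beta(1-\theta)-1\big)Z_b+p\beta\theta Z_{b-1}.
\]
The same estimates give $Z_i'\le-2yZ_i+Z_{i-1}$ for all $i$, so $e^{-yt}$ replaces $(1-y)^t$. Since $S(t)-pt$ is a martingale, also when the code is given, \eqref{eq:incr} and~\eqref{eq:wald} hold with integrals over $t$ in place of sums. The rest of the proof is unchanged.

\section{Comparison with Earlier Work}
\subsection{Identical Links}
Suppose that $L\log(k/\epsilon)=o(k)$, and take $w=\sqrt{kL/\ln(k/\epsilon)}$ in Theorems~\ref{thm:main} and~\ref{thm:avg}. Then $w/L\to\infty$, and $2w/L\le k$ for large $k$. Both the $\epsilon$-constrained coding delay and the $\epsilon$-constrained average coding delay are therefore at most
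\[
\frac1p\left(k+(2+o(1))\sqrt{kL\ln(k/\epsilon)}\right).
\]
For fixed $L$ and $p$, and $\epsilon$ fixed or polynomially small, the overhead beyond $k/p$ is $O(\sqrt{k\log k})$. In~\cite{HB,HB2} this order is obtained for the average coding delay, while the overhead obtained for the coding delay is $O(k^{2/3}\log^{1/3}k)$. The gap between these two orders thus comes from the analysis and not from the code. The exponent $1/2$ cannot be lowered for fixed $p<1$ and $\epsilon<1/2$: the first link needs $k$ successes, and the central limit theorem then forces an overhead of order at least $\sqrt k$.

A single link shows why the base $a$ must be allowed to vary. With $a=2$ we have $m_1(N)=(2^k-1)(1-p/2)^N$, which is the union bound behind~\cite[Thm.~4.3]{H}. For $0<p<1$ we have $1-p/2>2^{-p}$, so this mean is still exponentially large at $N=(1+o(1))k/p$. In Lemma~\ref{lem:tail} the corresponding loss is a factor $1/(1-\theta)$ in time, which tends to $1$ with $a$.

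\subsection{Non-Identical Links}
For a fixed network with a unique worst link, Dikaliotis \emph{et al.}~\cite{DDHE} also follow the ranks of the nodes, treating the rank differences as queues in tandem. In their model a successful packet raises the receiver's rank whenever the sender's rank is larger. They obtain a mean delay of $k/p+O(1)$ and, with high probability, deviations of $O(k^{1/2+\delta})$ for every $\delta>0$.

Theorem~\ref{thm:main} gives an overhead of $O(\sqrt{k\log k})$ for polynomially small $\epsilon$, over $\mathbb F_2$ and with any number of worst links. For the same $\epsilon$ and a unique worst link, Theorem~\ref{thm:unique} gives an average overhead of $O(\log k)$. This removes the factor $f(k)$ from the bound of~\cite{HB}.

\end{document}
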